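# Partial Diffusion LMS with Noisy Links and Independent Data: Network-Independent Step-Size Limits and a Sharp Eigenvalue-Spread Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—In partial diffusion least mean squares (PDLMS), nodes exchange only some entries of their estimates. Its mean-square stability over noisy links has been argued by discarding higher powers of the step-sizes. We analyze the exact recursion for temporally and spatially independent regressors with positive definite covariances and finite fourth moments, and for entry selections that are independent over time and of the data. If all nodes send the same entries, PDLMS is mean-square stable on every network whenever the stand-alone filters are, and no larger network-independent step-size limit exists. This can fail when nodes choose entries independently and uniformly at random, and we give an explicit limit for that case. We then treat periodic rules that send every entry, on strongly connected networks with positive self-weights and a common small step-size. A computable index χ determines stability for covariance eigenvalues in [a, b]: the algorithm is stable if b/a < (χ+1)/(χ−1), and beyond this ratio it can diverge for every small step-size. When entries travel in G ≥ 3 equal groups, the worst-case threshold is exactly (√G+1)/(√G−1). Line networks with node-specific round-robin orders approach it. Below the threshold we also obtain the leading term of the steady-state error caused by link noise.**

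***Index Terms*—Adaptive networks, eigenvalue spread, least mean squares, mean-square stability, noisy links, partial diffusion.**

## I. INTRODUCTION

Diffusion strategies let a network of agents estimate a common parameter vector by alternating local adaptation with averaging among neighbors. One of their attractions is that cooperation is safe: if every node is stable in the mean on its own, so is the network, for all combination weights [3]. Explicit sufficient conditions for mean-square stability are given in [4], and noise on the links is studied in [5].

Exchanging whole vectors is costly, and several algorithms exchange less [2], [6], [7]. The recent analysis in [7] permits dependent data, but it concerns a different algorithm, with auxiliary states and unbiased compressors. In the PDLMS algorithm of Arablouei *et al.* [2], a node sends a subset of its entries and each receiver fills the gaps with its own values.

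Our starting point is the work of Vahidpour *et al.* [1], who extend PDLMS to noisy links and two combination steps. For sequential and stochastic selection, their Theorem 1 gives mean stability when $\mu_k<2/\lambda_{\max}(R_k)$. Their Theorem 2 gives mean-square stability if, in addition, higher powers of the step-sizes can be ignored. This leaves open how small the step-sizes must be, whether that depends on the network, and which other selection rules are safe. Under the independence assumptions of Section III, our contributions are as follows.

(i) We remove the small step-size approximation for both schemes of [1]. The resulting limits are local and hold on every network (Theorem 2). For sequential selection the limit is that of stand-alone LMS, which is best possible. For stochastic selection a smaller limit is needed (Theorem 3).

(ii) For periodic rules, under connectivity and self-weight conditions, we find the exact eigenvalue-spread threshold for small step-size stability, both for a given network and in the worst case (Theorems 1 and 4). In particular, sending all entries equally often does not ensure stability.

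(iii) Below this threshold we derive the leading term of the mean-square deviation (MSD) as the step-size tends to zero. It shows when sending more entries over noisy links increases the error.

Several ingredients are borrowed. The stand-alone limit $2/\alpha_k$ below is that of Défossez and Bach [8], and the constant $\gamma_k$ comes from Bach and Moulines [9]. The argument for Theorem 2(b) adapts [4]. The norm in Theorem 2(c) is familiar from asynchronous iterations [10]. Morral *et al.* [11] show how random row-stochastic weights, shared by all entries, affect the limit and the error covariance of diffusion algorithms. The instability found here arises because different entries receive different weights.

Section II states the algorithm, and Section III analyzes it. Section IV discusses the MSD, Section V gives an example, and Section VI concludes. Two constructions are placed in the appendices.

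### A. Notation

We write $(\cdot)^*$ for conjugate transposition, $\otimes$ for the Kronecker product, $\zeta(\cdot)$ for the spectral radius, and $\mathbf 1$ for the all-ones vector. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The symbol $\preceq$ is the semidefinite order, while $\le$ between arrays is entrywise. Indices $k,l$ denote nodes, $m,m'$ entries, and $i$ time. Regressors are row vectors.

## II. PARTIAL DIFFUSION WITH NOISY INFORMATION EXCHANGE

### A. Partial Diffusion with Noisy Links

Each of $N$ nodes observes $d_{k,i}=u_{k,i}w^o+v_{k,i}$, where $w^o$ has $M$ entries. At time $i$, node $l$ sends the entries marked by a diagonal 0–1 matrix $K_{l,i}$. The nonnegative matrices $C_j=[c_{j,lk}]$, $j=1,2$, respect the topology and satisfy $C_j^\top\mathbf 1=\mathbf 1$. From deterministic initial estimates, PDLMS [1, (23)–(25)] runs

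$$
\begin{aligned}
\phi_{k,i-1}&=w_{k,i-1}+\sum_{l\ne k}c_{1,lk}K_{l,i-1}\big(w_{l,i-1}+v^{(w)}_{lk,i-1}-w_{k,i-1}\big),\\
\psi_{k,i}&=\phi_{k,i-1}+\mu_ku_{k,i}^*\big(d_{k,i}-u_{k,i}\phi_{k,i-1}\big),\\
w_{k,i}&=\psi_{k,i}+\sum_{l\ne k}c_{2,lk}K_{l,i}\big(\psi_{l,i}+v^{(\psi)}_{lk,i}-\psi_{k,i}\big).
\end{aligned}\tag{1}
$$

Here $\mu_k>0$, and $v^{(w)}_{lk,i}$ and $v^{(\psi)}_{lk,i}$ are link noises. The adapt-then-combine (ATC) form has $C_1=I$.

### B. Entry Selection Methods

Partition the entries into $B$ subsets. In the *sequential* scheme of [1], all nodes cycle through the subsets together. In the *stochastic* scheme, each node independently draws a subset uniformly at every iteration. These belong to two wider classes:

- A rule is *coordinated* if $K_{1,i}=\dots=K_{N,i}$ for all $i$. Examples are the sequential scheme, random selection with one draw shared by all nodes, and full diffusion.
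- A rule is *balanced* if, for each $i$, the law of the set of nodes sending entry $m$ does not depend on $m$. The stochastic scheme is an example.

A general rule has *$G$ groups* if the entries can be partitioned into $G$ sets so that every message is a union of these sets. One can always take $G=M$. We write $x^g$ for the part of a vector $x$ in group $g$.

## III. PERFORMANCE ANALYSIS

**Assumptions.** The following hold throughout.

(i) The regressors are independent across nodes and i.i.d. over time, with finite fourth moments. The matrix $R_k=\mathbb E\,u_{k,i}^*u_{k,i}$ has smallest eigenvalue $a_k>0$ and largest eigenvalue $b_k$.

(ii) The measurement and link noises have zero mean and finite time-invariant covariances. They are independent across time, nodes and links.

(iii) The regressors, the noise sources and the selections are mutually independent. The tuples $(K_{1,i},\dots,K_{N,i})$ are independent over $i$, which allows any deterministic schedule.

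Combination step $j$ acts on the $N$ copies of entry $m$ through the row-stochastic matrix $A^m_{j,i}$ with off-diagonal elements

$$A^m_{j,i}(k,l)=c_{j,lk}K_{l,i}(m,m).$$

Put $A_i^m=A^m_{1,i}A^m_{2,i}$. Let $\mathcal A_{j,i}$ and $\mathcal A_i$ be the corresponding $NM\times NM$ matrices. Define $U_{k,i}=I-\mu_ku_{k,i}^*u_{k,i}$ and $\mathcal U_i=\operatorname{diag}\{U_{k,i}\}$.

We track $\tilde\phi_i=\operatorname{col}\{w^o-\phi_{k,i}\}$, which keeps the two uses of $K_{l,i}$ in one step. From (1),

$$\tilde\phi_i=\mathcal A_i\mathcal U_i\tilde\phi_{i-1}+\nu_i,\tag{2}$$

$$\nu_i=-\mathcal A_i\operatorname{col}\{\mu_ku_{k,i}^*v_{k,i}\}-\mathcal A_{1,i}v_i^{(\psi)}-v_i^{(w)}.$$

The $k$th block of $v_i^{(\psi)}$ is $\sum_{l\ne k}c_{2,lk}K_{l,i}v^{(\psi)}_{lk,i}$, and $v_i^{(w)}$ is defined likewise with $C_1$.

Consider the noise-free recursion $x_i=\mathcal A_i\mathcal U_ix_{i-1}$, started at any time $j$ from a square-integrable vector independent of later variables. Write $\|x\|_\star^2=\max_k\mathbb E\|x_k\|^2$. PDLMS is *mean stable* if $\mathbb Ex_i$ decays exponentially. It is *mean-square stable* if

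$$\|x_{j+n}\|_\star^2\le\Delta_n\|x_j\|_\star^2\tag{3}$$

for an exponentially decaying sequence $\Delta_n$.

Given all regressors and selections, the $\nu_i$ are independent with zero mean. Their contributions to (2) are therefore orthogonal, and (3) gives

$$\limsup_{i\to\infty}\|\tilde\phi_i\|_\star^2\le\sup_i\|\nu_i\|_\star^2\sum_{n\ge0}\Delta_n<\infty.$$

The errors $w^o-w_{k,i}$ arise from $\tilde\phi_{i-1}$ by one adaptation and one combination, so they are also bounded in mean square. When the selection law is periodic, each form of stability means that the corresponding moment map over one period has spectral radius below one.

The next assumption is used only where stated.

(iv) The selection law has period $T$, and every node sends every entry with positive probability during a period. The matrix $C_1+C_2$ is irreducible, all $c_{j,kk}$ are positive, and $\mu_k=\mu$.

We use a standard perturbation fact (see [12, Ch. II]).

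**Lemma 1.** *Let $\Psi(\epsilon)=\Psi_0+\epsilon\Psi_1+O(\epsilon^2)$ be a matrix polynomial with $\Psi_0^n\to VW$ and $WV=I$. Put $\Gamma=W\Psi_1V$.*

*(a) If all eigenvalues of $\Gamma$ have negative real part, then $\zeta(\Psi(\epsilon))<1$ for small $\epsilon>0$, and $\epsilon(I-\Psi(\epsilon))^{-1}\to-V\Gamma^{-1}W$.*

*(b) If one has positive real part, then $\zeta(\Psi(\epsilon))>1$ for small $\epsilon>0$.*

*Proof:* On $\operatorname{range}V\oplus\ker W$ we have $\Psi_0=\operatorname{diag}\{I,\Psi'\}$ with $\zeta(\Psi')<1$. The Schur complement of the second block of $(1+\epsilon z)I-\Psi(\epsilon)$ is $\epsilon(zI-\Gamma)+O(\epsilon^2)$, locally uniformly in $z$. By Hurwitz's theorem, the eigenvalues that tend to 1 are $1+\epsilon\lambda+o(\epsilon)$, where $\lambda$ runs over the eigenvalues of $\Gamma$. The others stay inside the unit circle. Block inversion at $z=0$ gives the limit. ∎

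### A. Convergence in Mean

Taking expectations in (2) gives

$$\mathbb E\tilde\phi_i=(\mathbb E\mathcal A_i)\operatorname{diag}\{I-\mu_kR_k\}\,\mathbb E\tilde\phi_{i-1}.\tag{4}$$

For a coordinated rule, each $A_i^m$ is either $I$ or $\bar C=C_1^\top C_2^\top$. Fix a node $k$ and a number $\theta>1$, and let $\omega^\top$ be row $k$ of $\sum_{n\ge0}\theta^{-n}\bar C^n$. Then

$$\omega\ge0,\qquad\omega_k\ge1,\qquad\omega^\top\mathbf 1=\frac{\theta}{\theta-1},\qquad\omega^\top A_i^m\le\theta\omega^\top.\tag{5}$$

For a general rule satisfying (iv), the matrix $\mathbb EA_T^m\cdots\mathbb EA_1^m$ has a positive diagonal. Its $(k,l)$ element is positive whenever $c_{1,lk}+c_{2,lk}>0$, so it is primitive. Hence there is a unique $T$-periodic sequence of probability vectors with

$$(p^m_{i-1})^\top=(p_i^m)^\top\mathbb EA_i^m,\tag{6}$$

and these vectors are positive. The average $\pi^m=T^{-1}\sum_{i=1}^Tp_i^m$ measures the influence of each node on entry $m$. Define

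$$D_k=\operatorname{diag}\{\pi_k^1,\dots,\pi_k^M\},\qquad H=\sum_kD_kR_k,\qquad\chi=\max_{\|y\|=1}\sum_k\|D_ky\|.\tag{7}$$

Note that $\sum_kD_k=I$. The index $\chi$ depends only on the weights and the selection rule. In the variables $|y_m|^2$, it is the maximum of a concave function over a simplex.

**Theorem 1** (Convergence in Mean).

*(a) For a coordinated or balanced rule, PDLMS is mean stable if $\mu_k<2/b_k$ for all $k$.*

*(b) Assume (iv), and let all $R_k$ have eigenvalues in $[a,b]$, where $a>0$. If $(b-a)\chi<a+b$, then PDLMS is mean stable for all sufficiently small $\mu$.*

*(c) Assume (iv), $0<a<b$, and $(b-a)\chi>a+b$. There are real covariances $R_k$ with eigenvalues in $\{a,b\}$ for which (4) has an exponentially growing solution for all sufficiently small $\mu$.*

Part (a) extends [1, Theorem 1] to our two classes of rules.

*Proof:* (a) Here $\max_k\|I-\mu_kR_k\|<1$. For a balanced rule, $\mathbb E\mathcal A_i=Q_i\otimes I$ with $Q_i$ row-stochastic, so (4) contracts $\max_k\|x_k\|$. For a coordinated rule, Jensen's inequality and (5) show that combination multiplies $\sum_l\omega_l\|x_l\|^2$ by at most $\theta$. It suffices to choose $\theta$ with $\theta\max_l\|I-\mu_lR_l\|^2<1$.

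(b) Let $V=\mathbf 1\otimes I$, and define $W_i$ by $(W_ix)_m=\sum_kp_i^m(k)x_k(m)$. Then $W_iV=I$, $(\mathbb E\mathcal A_i)V=V$ and $W_i\mathbb E\mathcal A_i=W_{i-1}$. Lemma 1 applies to the period matrix of (4), with $\epsilon=\mu$, $W=W_T$ and

$$\Gamma=-\sum_{i=1}^TW_{i-1}\operatorname{diag}\{R_k\}V=-TH.$$

Put $\bar\lambda=(a+b)/2$ and $\delta=(b-a)/2$, so that $\|R_k-\bar\lambda I\|\le\delta$. For every unit vector $y$,

$$\operatorname{Re}y^*Hy=\bar\lambda+\operatorname{Re}\sum_k(D_ky)^*(R_k-\bar\lambda I)y\ge\bar\lambda-\delta\chi>0.\tag{8}$$

Thus all eigenvalues of $H$ have positive real part, and Lemma 1(a) applies.

(c) Let $y$ be a real maximizer in (7), and put $z_k=D_ky/\|D_ky\|$. Since $D_k\succ0$, the objective is smooth on the unit sphere. The Lagrange condition is

$$\sum_kD_kz_k=\chi y,$$

where the multiplier is identified by taking the inner product with $y$. Since $y^\top z_k>0$, we may define the reflections

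$$S_k=I-\frac{2(y+z_k)(y+z_k)^\top}{\|y+z_k\|^2},$$

which satisfy $S_ky=-z_k$. The matrices $R_k=\bar\lambda I+\delta S_k$ have eigenvalues in $\{a,b\}$, and $Hy=(\bar\lambda-\delta\chi)y$. This eigenvalue is negative, so Lemma 1(b) applies. ∎

### B. Mean-Square Stability

Let $P_i=\mathbb E\tilde\phi_i\tilde\phi_i^*$ and $\Sigma_i=\mathbb E\nu_i\nu_i^*$. Equation (2) gives the exact recursion

$$P_i=\mathcal F_i(P_{i-1})+\Sigma_i,\qquad\mathcal F_i(P)=\mathbb E\big[\mathcal A_i\mathcal U_iP\,\mathcal U_i\mathcal A_i^\top\big].\tag{9}$$

Dropping the time index, define

$$\alpha_k=\max_{X=X^*\ne0}\frac{\mathbb E(u_kXu_k^*)^2}{\operatorname{tr}(R_kX^2)},\qquad\gamma_k=\min\big\{\gamma:\mathbb E\|u_k\|^2u_k^*u_k\preceq\gamma R_k\big\}.$$

The Cauchy–Schwarz inequality gives $\alpha_k\le\gamma_k$. If $\mathbb E\|u_k\|^2u_k^*u_k=\gamma_kR_k$, then $X=I$ shows that $\alpha_k=\gamma_k$. This covers white Gaussian and constant-norm regressors. For zero-mean Gaussian data, $\gamma_k=\operatorname{tr}R_k+2b_k$ in the real case and $\gamma_k=\operatorname{tr}R_k+b_k$ in the circular case.

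The stand-alone moment map $\mathcal T_k(X)=\mathbb E[U_kXU_k]$ is self-adjoint for the Frobenius inner product. Its norm therefore equals its spectral radius, which we call $r_k$. The map preserves the positive semidefinite cone, so by the Perron–Frobenius theorem for cones, $r_k$ is an eigenvalue with a Hermitian eigenvector. Hence

$$r_k=\max_{X=X^*,\ \|X\|_F=1}\big[1-2\mu_k\operatorname{tr}(R_kX^2)+\mu_k^2\,\mathbb E(u_kXu_k^*)^2\big].$$

It follows that $r_k<1$ exactly when $\mu_k<2/\alpha_k$, and that $r_k>1$ when $\mu_k>2/\alpha_k$ (cf. [8]).

**Theorem 2** (Mean-Square Stability). *For every network and all $C_1,C_2$, PDLMS is mean-square stable in each of the following cases.*

*(a) The rule is coordinated and $\mu_k<2/\alpha_k$ for all $k$. Then (3) holds with*

$$\Delta_n=e\sqrt M\,(n+1)\,r^n,\qquad r=\max_kr_k.$$

*(b) The rule is balanced and $\mu_k<2/\gamma_k$ for all $k$. Then (3) holds with*

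$$\Delta_n=\beta^n,\qquad\beta=\max_k\big[1-\mu_k(2-\mu_k\gamma_k)a_k\big].$$

*(c) The rule is arbitrary with $G\ge2$ groups, and for all $k$,*

$$\frac{b_k}{a_k}<\frac{\sqrt G+1}{\sqrt G-1},\qquad\mu_k<\min\Big\{\frac2{a_k+b_k},\frac{2s_k}{s_k^2+Gh_k}\Big\},$$

*where $s_k=\frac12[a_k+b_k-\sqrt G(b_k-a_k)]$ and $h_k=\|\mathbb E(u_k^*u_k-R_k)^2\|$. Then (3) holds with*

$$\Delta_n=G\vartheta^n,\qquad\vartheta=\max_k\big[(1-\mu_ks_k)^2+\mu_k^2Gh_k\big].$$

*Proof:* (a) Fix a node $k$ and take $\omega$ from (5). For a matrix $P$ with $M\times M$ blocks $P_{ll'}$, define the seminorm

$$|P|_\omega^2=\sum_{l,l'}\omega_l\omega_{l'}\|P_{ll'}\|_F^2.$$

Adaptation maps $P_{ll}$ to $\mathcal T_l(P_{ll})$. For $l\ne l'$, it maps $P_{ll'}$ to $(\mathbb EU_l)P_{ll'}(\mathbb EU_{l'})$. For a unit vector $y$,

$$\big(y^*(\mathbb EU_l)y\big)^2\le\mathbb E(y^*U_ly)^2=\operatorname{tr}\big(yy^*\mathcal T_l(yy^*)\big)\le r_l.$$

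Thus $\|\mathbb EU_l\|\le\sqrt r$, and adaptation multiplies $|P|_\omega$ by at most $r$.

For a fixed selection, combination multiplies the array $\{P_{ll'}(m,m')\}_{l,l'}$ by the row-stochastic matrix $A_i^m\otimes A_i^{m'}$. By (5),

$$(\omega\otimes\omega)^\top(A_i^m\otimes A_i^{m'})\le\theta^2(\omega\otimes\omega)^\top.$$

Jensen's inequality, summed over $m$ and $m'$, gives $|\mathcal A_iP\mathcal A_i^\top|_\omega\le\theta|P|_\omega$. Averaging over the selection preserves this bound. Therefore $|\mathcal F_i(P)|_\omega\le\theta r|P|_\omega$.

If $P=\mathbb Exx^*$, then $\|P_{ll'}\|_F\le\|x\|_\star^2$ and $\operatorname{tr}P_{kk}\le\sqrt M\,|P|_\omega$. Consequently

$$\mathbb E\|x_{k,j+n}\|^2\le\sqrt M\,(\theta r)^n\frac\theta{\theta-1}\|x_j\|_\star^2.$$

For $n\ge1$, choose $\theta=1+1/n$. The case $n=0$ is trivial.

(b) We have $\mathbb EU_l^2\preceq I-\mu_l(2-\mu_l\gamma_l)R_l\preceq\beta I$. The matrix $Q_i=\mathbb EA_i^m$ does not depend on $m$. Applying Jensen's inequality to each entry and using independence,

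$$\mathbb E\|x_{k,i}\|^2\le\sum_m\sum_lQ_i(k,l)\,\mathbb E|(U_{l,i}x_{l,i-1})_m|^2\le\beta\|x_{i-1}\|_\star^2.$$

(c) Let $Y^2=\max_{k,g}\mathbb E\|x_k^g\|^2$, so that $Y^2\le\|x\|_\star^2\le GY^2$. Entries in one group share the same $A_i^m$. By Jensen's inequality, combination does not increase $Y$.

Put $\bar\lambda_k=(a_k+b_k)/2$ and write

$$\mathbb EU_k=(1-\mu_k\bar\lambda_k)I-\mu_k(R_k-\bar\lambda_kI).$$

By Minkowski's inequality, the root-mean-square norm of $((\mathbb EU_k)x_k)^g$ is at most

$$(1-\mu_k\bar\lambda_k)Y+\tfrac12\mu_k(b_k-a_k)\sqrt G\,Y=(1-\mu_ks_k)Y.$$

The remaining term $((U_k-\mathbb EU_k)x_k)^g$ has zero mean given $x_k$, and its mean square is at most $\mu_k^2h_kGY^2$. So adaptation multiplies $Y^2$ by at most $\vartheta$. The hypotheses give $s_k>0$ and $\vartheta<1$. ∎

Part (a) says that coordinated exchange never worsens the exponential rate of the slowest stand-alone node. The next result shows that its step-size limit is exact, and that (b) cannot be raised to the same limit.

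**Theorem 3** (Tightness of the Step-Size Limits).

*(a) Suppose $\mu_k>2/\alpha_k$ at some node. For any topology and periodic selection law, PDLMS is not mean-square stable when $C_1$ and $C_2$ are sufficiently close to $I$.*

*(b) Let $M=B\ge2$ and $\varepsilon>0$. There are a directed ring with positive self-weights and a bounded regressor law, common to all nodes and with $\alpha\le\varepsilon\gamma$, such that stochastic ATC PDLMS is not mean-square stable at*

$$\mu=(1+\varepsilon)\frac B{B-1}\cdot\frac2\gamma.\tag{10}$$

*Proof:* For (a), at $C_1=C_2=I$ the period map of (9) has the eigenvalue $r_k^T>1$, and its spectral radius is continuous in the weights. Part (b) is proved in Appendix A. ∎

Independent random selection can thus destabilize a network at an arbitrarily small fraction of the stand-alone limit. Even among laws with arbitrarily small $\alpha/\gamma$, the bound $2/\gamma$ cannot be enlarged by more than the factor $B/(B-1)$.

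We now show that the spread condition in Theorem 2(c) is also sharp.

**Theorem 4** (Eigenvalue-Spread Threshold). *Assume (iv), let $0<a\le b$, and read $(\chi+1)/(\chi-1)$ as $\infty$ when $\chi=1$.*

*(a) If $b/a<(\chi+1)/(\chi-1)$ and all $R_k$ have eigenvalues in $[a,b]$, then PDLMS is mean-square stable for all sufficiently small $\mu$. If $b/a>(\chi+1)/(\chi-1)$, some such covariances make it unstable in the mean, and hence in mean square, for all sufficiently small $\mu$.*

*(b) We have $\chi\ge1$, with equality exactly when $\pi^1=\dots=\pi^M$. With $G\ge2$ groups, $\chi<\sqrt G$.*

*(c) Let $B\ge3$ divide $G$, and let $G$ divide $M$. There are ATC line networks with all link weights $1/3$, and deterministic rules with $G$ equal groups, for which $\chi$ is arbitrarily close to $\sqrt G$. In these rules each node sends $M/B$ entries per iteration, and sends each entry exactly once every $B$ iterations.*

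*Consequently, for $G\ge3$ equal groups, small step-size stability holds for all networks and rules satisfying (iv), and all covariances with eigenvalues in $[a,b]$, if and only if*

$$\frac ba\le\frac{\sqrt G+1}{\sqrt G-1}.$$

*Proof:* (a) The instability is Theorem 1(c). For stability, note that every realization of $A_i^m$ has diagonal elements at least $c=\min_kc_{1,kk}c_{2,kk}>0$. Hence $\mathbb E[A_i^m\otimes A_i^{m'}]$ dominates both $c\,\mathbb EA_i^m\otimes I$ and $c\,I\otimes\mathbb EA_i^{m'}$ entrywise. Its product over a period is therefore primitive.

Let $q_i^{mm'}$ be the unique periodic probability vectors on pairs of nodes with

$$(q_{i-1}^{mm'})^\top=(q_i^{mm'})^\top\mathbb E[A_i^m\otimes A_i^{m'}].$$

Their two marginals satisfy (6) for $m$ and $m'$, so they equal $p_i^m$ and $p_i^{m'}$. Define

$$\mathcal V(X)=\mathbf 1\mathbf 1^\top\otimes X,\qquad\mathcal W_i(P)(m,m')=\sum_{k,l}q_i^{mm'}(k,l)P_{kl}(m,m').\tag{11}$$

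At $\mu=0$ we have $\mathcal F_i\mathcal V=\mathcal V$ and $\mathcal W_i\mathcal F_i=\mathcal W_{i-1}$, and the powers of the period map tend to $\mathcal V\mathcal W_T$.

To first order in $\mu$, adaptation changes block $(k,l)$ of $\mathcal V(X)$ by $-\mu(R_kX+XR_l)$. Each of these two terms depends on only one node, so only the marginals of $q_{i-1}^{mm'}$ matter when $\mathcal W_{i-1}$ is applied. Summing over a period, the operator in Lemma 1 is

$$\Gamma(X)=-T(HX+XH^*).\tag{12}$$

Its eigenvalues are $-T(\lambda+\overline{\lambda'})$, where $\lambda$ and $\lambda'$ are eigenvalues of $H$. By (8) they have negative real part, and Lemma 1(a) applies.

(b) The triangle inequality gives $\sum_k\|D_ky\|\ge\|y\|$, with equality if every $D_k$ is a multiple of $I$. Conversely, equality at $y=\mathbf 1/\sqrt M$ forces every $D_k\mathbf 1$ to be parallel to $\mathbf 1$.

Entries of group $g$ share one vector $\pi^g$. For a unit vector $y$,

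$$\sum_k\|D_ky\|\le\sum_k\sum_g\pi_k^g\|y^g\|=\sum_g\|y^g\|\le\sqrt G.$$

The first inequality is strict if two parts $y^g$ are nonzero, and the last is strict otherwise.

Part (c) is proved in Appendix B. The final statement follows from (a)–(c), since $(\chi+1)/(\chi-1)$ decreases in $\chi$. ∎

*Remark.* Under (iv), small step-size stability holds for all covariances exactly when $\chi=1$. Coordinated and balanced rules have $\chi=1$. So do round-robin rules that differ across nodes only by a time shift, because the sequences $p_i^m$ are then shifts of one another. With $G=B$, part (c) shows that merely letting nodes use different cyclic *orders* can destroy stability. The case of equality in (a) is not decided here.

### C. Mean-Square Performance

For a periodic rule, mean-square stability implies that $P_i$ converges to the unique periodic solution of (9). Let MSD be the limit of $N^{-1}\sum_k\mathbb E\|w^o-w_{k,i}\|^2$, averaged over a period. Let $\Sigma_i^0$ be $\Sigma_i$ at $\mu=0$, which contains only link noise, and put $Z=T^{-1}\sum_{i=1}^T\mathcal W_i(\Sigma_i^0)$.

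**Corollary** (Steady-State MSD). *Assume (iv). Let all $R_k$ have eigenvalues in $[a,b]$, with $(b-a)\chi<a+b$. If $X$ solves $HX+XH^*=Z$, then*

$$\lim_{\mu\to0}\mu\,\mathrm{MSD}=\operatorname{tr}X\le\frac{\operatorname{tr}Z}{a+b-(b-a)\chi}.\tag{13}$$

*Proof:* With $\Psi=\mathcal F_T\cdots\mathcal F_1$, the periodic solution satisfies

$$P_0=(I-\Psi)^{-1}\sum_{i=1}^T\mathcal F_T\cdots\mathcal F_{i+1}(\Sigma_i).$$

Lemma 1(a) and (12) give $\mu P_0\to\mathcal V(X)$, so $X\succeq0$. At $\mu=0$, every step of (1) leaves $\mathcal V(X)$ unchanged, and the added noise covariances stay bounded as $\mu\to0$. The same limit therefore holds for the errors of $w_{k,i}$ at all phases. Finally, (8) gives

$$\operatorname{tr}Z=\operatorname{tr}\big((H+H^*)X\big)\ge\big[a+b-(b-a)\chi\big]\operatorname{tr}X.\qquad∎$$

## IV. DETAILED DISCUSSION ON THE NETWORK MSD

It is argued in [1, Sec. IV] that, over noisy links, the MSD grows with the number of entries sent. Formula (13) lets us test this for small step-sizes.

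Consider ATC under (iv), with $M=BL$ and subsets of size $L$. Let the link noise covariances be $\sigma_{lk}^2I$ with $\sigma_{lk}>0$. Let $\pi$ be the probability vector with $C_2\pi=\pi$, and put

$$\rho=L/M,\qquad\bar R=\sum_k\pi_kR_k,\qquad\varsigma_k=\sum_{l\ne k}c_{2,lk}^2\sigma_{lk}^2.$$

For both schemes of [1], $\mathbb EA_i^m$ is a convex combination of $I$ and $C_2^\top$. Hence $p_i^m=\pi$ and $H=\bar R$. The vector $q=q_i^{mm}$ depends on neither $i$ nor $m$. The matrix $\Sigma_i^0$ is diagonal, and its $k$th block has period average $\rho\varsigma_kI$. Therefore

$$\lim_{\mu\to0}\mu\,\mathrm{MSD}=\frac\rho2\operatorname{tr}(\bar R^{-1})\sum_kq(k,k)\,\varsigma_k.\tag{14}$$

For sequential selection, $q=\pi\otimes\pi$. The leading term is then exactly proportional to $L$, which confirms the ordering in [1] for small $\mu$.

For stochastic selection with independent draws, the ordering can be reversed. Take a directed ring with equal link variances and self-weight $c$. Full diffusion has $\sum_kq(k,k)=1/N$. For $B\ge2$, Appendix A shows that at $c=0$ the unique stationary vector has $\sum_kq(k,k)=1$. Every limit point of $q$ as $c\to0$ is stationary for that chain, so $\sum_kq(k,k)\to1$.

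Letting first $\mu\to0$ and then $c\to0$, the ratio of the partial-diffusion MSD to the full-diffusion MSD thus tends to $\rho N$. When $N>B$, sending fewer entries gives the larger error.

## V. NUMERICAL EXAMPLE

The following example is computed exactly. Take ATC with $N=M=2$ and all weights in $C_2$ equal to $1/2$. At each iteration, node $k$ independently sends entry $k$ with probability $7/8$, and the other entry otherwise. Then

$$D_1=\tfrac18\operatorname{diag}\{7,1\},\qquad D_2=\tfrac18\operatorname{diag}\{1,7\}.$$

By concavity and symmetry, $y=\mathbf 1/\sqrt2$ attains the maximum in (7). So $\chi=5/4$, and the threshold is 9. The covariances

$$R_1=\begin{bmatrix}3&-4\\-4&9\end{bmatrix},\qquad R_2=\begin{bmatrix}9&-4\\-4&3\end{bmatrix}$$

have eigenvalues 1 and 11, and they give $H\mathbf 1=-\frac14\mathbf 1$.

Mean errors for which node 2 holds the entries of node 1 in reverse order form an invariant subspace of (4). On this subspace the recursion matrix is

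$$\Psi=\frac1{16}\begin{bmatrix}15&1\\7&9\end{bmatrix}(I-\mu R_1),\qquad\det(I-\Psi)=\frac{\mu(44\mu-1)}8.$$

Hence $\Psi$ has an eigenvalue above 1 for every $0<\mu<1/44$. If both selection probabilities are changed to $1/2$ and the regressors are real Gaussian, Theorem 2(b) gives mean-square stability for every $0<\mu<1/17$.

## VI. CONCLUSION

For independent data, the mean-square stability of PDLMS over noisy links needs no small step-size approximation. Coordinated selection keeps the full stand-alone range on every network, and balanced selection is stable for $\mu_k<2/\gamma_k$. For other periodic rules satisfying (iv), the index $\chi$ determines how much eigenvalue spread can be tolerated at small step-sizes, with worst case $(\sqrt G+1)/(\sqrt G-1)$ for $G\ge3$ equal groups. The exact network-independent limit for stochastic selection under a given regressor law remains open when $\alpha_k<\gamma_k$.

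## APPENDIX A: PROOF OF THEOREM 3(b)

*The network.* Take a ring of $N\ge3$ nodes with $c_{2,k+1,k}=1$. Self-weights are added at the end. Put $\rho=1/B$.

The matrix $\mathbb E[A^m\otimes A^{m'}]$ describes two walkers. Each advances by one node when the node ahead of it sends that walker's entry. At distinct nodes they advance independently, each with probability $\rho$.

If $m=m'$, walkers at the same node stay together forever. These states form the only closed class, and it is aperiodic. Hence $\sum_kq^{mm}(k,k)=1$.

If $m\ne m'$, the pair chain is irreducible and aperiodic. The difference of the positions moves by $\pm1$, with probability $\rho$ each from 0, and $\rho(1-\rho)$ each from other states. Detailed balance gives

$$\sum_kq^{mm'}(k,k)=q_0:=\frac{1-\rho}{N-\rho}.$$

In both cases the powers of the transition matrix converge to a rank-one matrix. Choose $N$ so large that $(1+\varepsilon)(1-q_0)>1$.

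*The regressors.* Let $y_0=\mathbf 1/\sqrt B$, $\Pi_1=y_0y_0^\top$ and $\Pi_2=I-\Pi_1$. Fix $0<t\le1/2$ with $5t^2\le\varepsilon$. Let $y$ be uniform on the real unit sphere of $y_0^\perp$. With an independent random sign, define

$$z^\top=\begin{cases}\pm y_0+ty&\text{with probability }t^4,\\\pm ty_0&\text{otherwise.}\end{cases}$$

Set $u=z$ with probability $\eta$ and $u=0$ otherwise. The constants $\alpha$ and $\gamma$ do not depend on $\eta$.

We have $R:=\mathbb Ez^\top z=\lambda_1\Pi_1+\lambda_2\Pi_2$, with $\lambda_1>0$ and $\lambda_2=t^6/(B-1)$. Also $\|z\|^2\le1+t^2$, with equality whenever $z\Pi_2\ne0$. Hence $\gamma=1+t^2$.

For Hermitian $X$, put $S=\operatorname{tr}(RX^2)=\mathbb E\|Xz^\top\|^2$. Then $S\ge(1-t^4)t^2\|Xy_0\|^2$. In the first branch, $|zXz^\top|\le\|z\|\|Xy_0\|+t\|Xz^\top\|$. In the second, $|zXz^\top|\le t\|Xz^\top\|$. Therefore

$$\mathbb E(zXz^\top)^2\le2t^4(1+t^2)\|Xy_0\|^2+2t^2S\le\Big(\frac{2t^2}{1-t^2}+2t^2\Big)S\le5t^2S.$$

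This gives $\alpha\le5t^2\le\varepsilon\gamma$.

*Instability.* Fix $\mu$ as in (10), and apply Lemma 1 to (9) with $\epsilon=\eta$ and the maps (11). Put $F(X)=\mathbb E[(zXz^\top)z^\top z]$. To first order in $\eta$, adaptation adds $-\eta\mu(RX+XR)$ to every block of $\mathcal V(X)$. It also adds $\eta\mu^2F(X)$ to the diagonal blocks. Thus

$$\Gamma(X)=-\mu(RX+XR)+\mu^2\big[q_0F(X)+(1-q_0)\operatorname{Diag}F(X)\big],$$

where $\operatorname{Diag}$ keeps only the diagonal. Direct calculation gives

$$F(\Pi_1)=t^4(2-t^4)\Pi_1+\lambda_2\Pi_2,\qquad F(\Pi_2)=t^6\Pi_1+t^2\lambda_2\Pi_2.$$

Both matrices have constant diagonal, so $\operatorname{Diag}F(\Pi_j)=B^{-1}\operatorname{tr}F(\Pi_j)\,(\Pi_1+\Pi_2)$.

Hence $\Gamma$ preserves the span of $\Pi_1$ and $\Pi_2$, and its $2\times2$ matrix there has nonnegative off-diagonal elements. Since $\operatorname{tr}F(\Pi_2)=(B-1)\lambda_2\gamma$, its second diagonal element is at least

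$$\mu\lambda_2\Big[-2+\mu\gamma(1-q_0)\frac{B-1}B\Big]=2\mu\lambda_2\big[(1+\varepsilon)(1-q_0)-1\big]>0.$$

Such a matrix has a positive eigenvalue. By Lemma 1(b), $\zeta(\mathcal F)>1$ for small $\eta$. Fix one such $\eta$. By continuity, the inequality persists when sufficiently small positive self-weights are introduced. ∎

## APPENDIX B: PROOF OF THEOREM 4(c)

The construction uses periodic timing to create a drift across symmetric links, as in Brownian ratchets [13].

*A random walk for each group.* Number the nodes of the line $1,\dots,N$. Let node $k$ send group $g$ at the times $i\equiv\tau_k(g)\pmod B$. Fix $g$ and write $\tau_k=\tau_k(g)$.

Consider the Markov chain on pairs (node, time modulo $B$) that moves from $(k,i)$ to $(l,i-1)$ with probability $A_i^g(k,l)$. By (6), its stationary law is $p_i^g(k)/B$, whose node marginal is $\pi^g$.

Every visit to node $k$ starts in the state $(k,\tau_k-1)$. The walker then meets the slots $\tau_k-1,\tau_k-2,\dots,\tau_k-B$ repeatedly in this order. At a neighbor's slot, it jumps to that neighbor with probability $1/3$.

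At an interior node, put $e_k=1$ if the right neighbor's slot comes first, $e_k=-1$ if the left neighbor's does, and $e_k=0$ if they coincide. Since $\frac13:(\frac23\cdot\frac13)=3:2$, the odds of leaving to the right are $(3/2)^{e_k}$.

Let $f_k$ be the stationary probability of a step from $k$ to $k+1$, with $f_0=f_N=0$. On a line this equals the probability of the reverse step. Visits to $k$ therefore occur at rate $f_{k-1}+f_k$. Their mean length lies in $[1,3B]$, because the walker leaves with probability at least $1/3$ in each period. Thus

$$f_k=f_1(3/2)^{e_2+\dots+e_k}\quad(1\le k<N),\qquad\pi_k^g\le3B(f_{k-1}+f_k).\tag{15}$$

*The schedule.* Let $N=6nG$, and divide the line into consecutive segments $\Lambda_1,\dots,\Lambda_G$ of $6n$ nodes. For segment $\Lambda_g$, choose two other groups $g'$ and $g''$. Each slot must hold $G/B$ groups. Give the remaining $G-3$ groups slots that are constant on the segment, leaving one vacancy in each of the slots 0, 1 and 2.

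On the left half of the segment, fill the vacancies by repeating this three-node pattern $n$ times:

| Group | Slots at the three nodes | Resulting $e_k$ |
|---|---|---|
| $g$ | $2,\ 1,\ 0$ | $+1,\ +1,\ +1$ |
| $g'$ | $0,\ 0,\ 1$ | $-1,\ +1,\ 0$ |
| $g''$ | $1,\ 2,\ 2$ | $0,\ -1,\ +1$ |

At each node these three groups occupy distinct slots, so the rule has the properties claimed. It also satisfies (iv). Groups with constant slots have $e_k=0$. On the right half, use the mirror image, which reverses the order and the signs of the $e_k$.

The values of $e_k$ just listed assume that the pattern continues on both sides of the node. They can fail only at the $4G$ end nodes of the half-segments, each time by at most 2.

*Concentration.* Fix $g$. The partial sums of the listed values rise from 0 to $3n$ on the left half of $\Lambda_g$, and return to 0 on its right half. Elsewhere they lie in $[-1,1]$. The exponents in (15) differ from these partial sums by at most $8G$.

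At the middle edge of $\Lambda_g$, this gives $1\ge f_1(3/2)^{3n-8G}$. Every edge touching a node outside $\Lambda_g$ has $f_k\le f_1(3/2)^{8G+1}$. By (15),

$$\sum_{k\notin\Lambda_g}\pi_k^g\le6BN\,(3/2)^{16G+1-3n}\longrightarrow0\qquad(n\to\infty).$$

Finally, take $y$ in (7) with $\|y^g\|=1/\sqrt G$ for every $g$. Then

$$\chi\ge\sum_g\sum_{k\in\Lambda_g}\|D_ky\|\ge\frac1{\sqrt G}\sum_g\sum_{k\in\Lambda_g}\pi_k^g\longrightarrow\sqrt G.\qquad∎$$
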